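# Nested Pushdown Trees Read Backwards: A Counting Theorem for the Pushdown Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kartzow analysed first-order logic on higher-order nested pushdown trees through the relevant ancestors of a run. We ask how many different patterns these ancestors can form, and whether a graph of the pushdown (Caucal) hierarchy can reproduce them all. Our main theorem says that a deterministic graph of any level of this hierarchy has only $2^{l^{O(1)}}$ behaviours of depth $l$, where the constant depends on the graph. For nested pushdown trees of level 1 we derive a dichotomy that is decidable in polynomial time. Either runs have polynomially many relevant $l$-ancestors and the tree with its edges reversed is bisimilar to a graph of level 2, or the ancestors form doubly exponentially many patterns and the reversed tree is bisimilar to no graph of the hierarchy. For nested pushdown trees of arbitrary level, we characterise when the reversal is bisimilar to such a graph, provided that runs may carry free marks. The counting theorem also shows that every tree generated by a safe recursion scheme omits almost all finite binary trees of large height. One scheme of order 2 produces them all, so we obtain a quantitative form of Parys's separation of safe from unsafe schemes, with a short proof.

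## 1. Introduction

The pushdown hierarchy is obtained from the finite graphs by alternating unfoldings and monadic second-order (MSO) interpretations [Caucal 2002]. Its graphs are the $\varepsilon$-closures of configuration graphs of higher-order pushdown systems [Carayol and Wöhrle 2003], and it contains the trees generated by safe recursion schemes [Knapik et al. 2002]. Unrestricted schemes correspond to systems with an additional collapse operation [Hague et al. 2008].

There are few ways to show that a tree with a decidable MSO theory lies outside all levels at once. Pumping arguments [Blumensath 2008; Kartzow and Parys 2012] bound lengths and degrees by towers of exponentials, but such bounds also hold in the presence of collapse. Parys [2020] proved, by a long analysis of runs tailored to one language, that some scheme of order 2 is equivalent to no safe scheme. Carayol and Charamond [2024] showed that every complete binary tree in the hierarchy has two isomorphic subtrees. Uezato [2026] separated the nondeterministic word languages by a complexity argument, using a scheme of order at most seven.

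Nested pushdown trees [Alur et al. 2006] are trees of runs in which a jump edge joins each call to its matching returns. Kartzow [2012] extended them to all levels, with the aim of shedding light on collapse. His first-order decision procedure for levels 1 and 2 rests on the *relevant $l$-ancestors* of a run, of which there are at most $4^l$.

Relevant ancestors are found by following edges backwards, and the direction matters. Read forwards, a nested pushdown tree of level 1 is bisimilar to a pushdown graph, namely its configuration graph with summary edges added. We ask whether a nested pushdown tree *read backwards* is bisimilar to a graph of the hierarchy, if any level is allowed.

The answer is negative even for a one-state system whose stack is a counter. Its runs have doubly exponentially many backward behaviours of depth $l$. We prove that a graph of the hierarchy exhibits at most $2^{l^c}$ deterministic behaviours of depth $l$, for a constant $c$ depending on the graph. Raising the level does not add an exponential to this bound. We then show that the dividing line is boundedness of the Strahler numbers of call trees. This holds for all systems of level 1, and at every level for systems whose runs carry free marks.

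To our knowledge, both the counting theorem for the hierarchy and this classification are new. Counting behaviours of bounded depth is a classical method for real-time machines. For languages of ordinary deterministic pushdown automata, a bound of the same form goes back to Cole's work on iterative arrays [1969; 1971]. Our proof combines the composition method with factorisation forests [Simon 1990], whose use for polynomial bounds is familiar from polyregular functions [Bojańczyk 2023]. The plan of describing a node by a small set of annotated ancestors is taken from Kartzow.

**Outline.** Section 2 fixes notation and lists the results we cite. Section 3 states the theorems and explains the approach. Sections 4 and 5 prove the counting theorem and apply it to recursion schemes. Section 6 proves the classification, and Section 7 lists open problems.

## 2. Preliminaries and Basic Definitions

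### 2.1 Graphs and the Pushdown Hierarchy

A *graph* has edge relations $E_a$, indexed by a finite nonempty alphabet $A$, and finitely many unary predicates, called colours. It is *deterministic* if every $E_a$ is a partial function.

Let $H$ be deterministic and let $v$ be a vertex. The nodes of the unfolding $\mathrm{Unf}(H,v)$ are the words that label paths from $v$. There is an $a$-edge from $x$ to $xa$, and $x$ has the colours of the end vertex $h(x)$ of its path. We write $\preceq$ for the prefix order and $x\wedge y$ for the longest common prefix.

The *$l$-view* of $v$ is $\mathrm{Unf}(H,v)$ restricted to words of length at most $l$. The *$l$-ball* of $v$ is the subgraph induced on the vertices reachable from $v$ in at most $l$ steps, with $v$ distinguished. The isomorphism type of the ball determines the view.

Bisimulations respect colours and follow edges only in their given direction. Two graphs are *bisimilar* if every vertex of either graph is bisimilar to a vertex of the other.

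Interpretations define a domain, colours and edges by MSO formulas without parameters. Let $\mathcal G_0$ be the class of finite graphs. Let $\mathcal G_{n+1}$ consist of the graphs interpretable in $\mathrm{Unf}(H,v)$ for some deterministic $H\in\mathcal G_n$. By Carayol and Wöhrle [2003], requiring $H$ to be deterministic loses nothing, so these classes form the *pushdown hierarchy*. Each $\mathcal G_n$ is closed under interpretations and under giving a single vertex a new colour.

We use four known facts. *Rank* means quantifier rank in MSO.

- **(F1)** The reachable configurations of a level $n$ pushdown system, with edges labelled by transitions, form a deterministic graph in $\mathcal G_n$ [Carayol and Wöhrle 2003]. Every tree generated by a safe scheme belongs to the hierarchy [Knapik et al. 2002; Caucal 2002].
- **(F2)** For each MSO sentence $\varphi$ there is an MSO formula $\varphi'(u)$ such that $\mathrm{Unf}(H,v)\models\varphi$ if and only if $H\models\varphi'(v)$, for all deterministic $H$ and all $v$ [Courcelle and Walukiewicz 1998].
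- **(F3)** Suppose a structure is glued from finitely many pieces by identifying constants according to a fixed pattern. Then its rank $r$ theory, with all constants named, is determined by the rank $r$ theories of the pieces. This is the composition lemma; see Makowsky [2004].
- **(F4)** Let $\mu$ be a morphism from $\Gamma^+$ to a finite semigroup. There is a $d$ such that every nonempty word has a factorisation tree of height at most $d$. In such a tree the leaves are letters, and each inner node is the concatenation of at least two children. If there are more than two, they all have the same idempotent image under $\mu$ [Simon 1990].

### 2.2 Nested Pushdown Trees

We follow Kartzow [2012]. A 0-stack is a letter, and an $n$-stack is a nonempty sequence of $(n-1)$-stacks, its *entries*. A level $n$ pushdown system (*$n$-PS*) $\mathcal N$ has finitely many transitions $(q,\sigma,q',\mathit{op})$. Such a transition applies in state $q$ with topmost letter $\sigma$, performs $\mathit{op}$ if it is defined, and enters $q'$. There are three kinds of transitions.

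- A *call* appends an entry. This is a specified letter if $n=1$, and a copy of the last entry if $n\ge2$.
- A *return* removes the last entry.
- A *neutral* transition applies an operation of lower level to the last entry. There are none if $n=1$.

Runs start in the initial configuration and are written as words of transitions. A *block* is a factor of a run that begins with a call and ends with the matching return. The *children* of a block are its maximal proper sub-blocks.

The nested pushdown tree $\mathrm{NPT}(\mathcal N)$ has the runs as vertices. It has a $\delta$-edge from $\rho$ to $\rho\delta$ for each transition $\delta$, and a jump edge from $\rho$ to $\rho B$ for each block $B$, whenever these words are runs.

The set $\mathrm{RA}_l(\rho)$ of *relevant $l$-ancestors* consists of the runs obtained from $\rho$ by at most $l$ steps of the following kinds: delete the last transition; delete a final block; delete the last unmatched call and everything after it. Thus $|\mathrm{RA}_l(\rho)|\le4^l$.

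## 3. Reversed Nested Pushdown Trees

**Definition 3.1.** The graph $\mathrm{Rev}(\mathcal N)$ is $\mathrm{NPT}(\mathcal N)$ with all edges reversed. It is deterministic. The *$l$-past* of a run is its $l$-view in $\mathrm{Rev}(\mathcal N)$.

The $l$-past of $\rho$ is determined by the subgraph induced on $\mathrm{RA}_l(\rho)$. So if all these sets have at most $m$ elements, the number of $l$-pasts is $2^{O(m^2)}$.

**Definition 3.2.** The *Strahler number* of a block without children is 1. Otherwise, let $k$ be the largest Strahler number of a child. The block has Strahler number $k$ if exactly one child attains $k$, and $k+1$ if several do. We call $\mathcal N$ *Strahler-bounded* if the Strahler numbers of its blocks are bounded.

**Example 3.3.** Take the 1-PS with one state and letters $\bot,a$ that can always push $a$ and can pop $a$ when it is on top. Every finite ordered tree occurs as the nesting of a block, so this system is not Strahler-bounded. A system that never calls after its first return has only blocks of Strahler number 1.

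**Theorem 3.4 (Counting).** *For every graph $G$ in the pushdown hierarchy there is a $c$ such that the following hold for all $l\ge2$.*

1. *If $G$ is deterministic, it has at most $2^{l^c}$ $l$-balls up to isomorphism.*
2. *If $D$ is a deterministic graph and every vertex of $D$ is bisimilar to a vertex of $G$, then $D$ has at most $2^{l^c}$ $l$-views.*

**Theorem 3.5 (Level 1).** *Let $\mathcal N$ be a 1-PS.*

1. *If $\mathcal N$ is Strahler-bounded, then $\max_\rho|\mathrm{RA}_l(\rho)|\le l^{O(1)}$, there are at most $2^{l^{O(1)}}$ $l$-pasts, and $\mathrm{Rev}(\mathcal N)$ is bisimilar to a graph in $\mathcal G_2$.*
2. *Otherwise $\max_\rho|\mathrm{RA}_l(\rho)|=2^{\Theta(l)}$, there are $2^{2^{\Theta(l)}}$ $l$-pasts, and $\mathrm{Rev}(\mathcal N)$ is bisimilar to no graph in the hierarchy.*

*One can decide in polynomial time which case holds.*

For higher levels we let runs carry free marks. The system $\mathcal N^{\mathrm m}$ is $\mathcal N$ with a second state component from $\{\circ,\bullet,0,1\}$. This component is initially $\circ$, and every transition may set it arbitrarily.

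**Theorem 3.6 (All levels).** *Let $\mathcal N$ be an $n$-PS.*

1. *If $\mathcal N$ is Strahler-bounded, then $\max_\rho|\mathrm{RA}_l(\rho)|\le l^{O(1)}$ and $\mathrm{Rev}(\mathcal N)$ is bisimilar to a graph in $\mathcal G_{n+2}$.*
2. *$\mathrm{Rev}(\mathcal N^{\mathrm m})$ is bisimilar to a graph in the hierarchy if and only if $\mathcal N$ is Strahler-bounded.*

### 3.1 Towards the Counting Theorem

A bound on balls alone does not pass through interpretations, since an interpreted edge may span an arbitrary distance. We therefore count positions in an Ehrenfeucht–Fraïssé game in which Spoiler may only choose definable elements.

**Definition 3.7.** For tuples $\bar a,\bar b$ of a graph $G$, write $\bar a\sim_{q,0}\bar b$ if they satisfy the same formulas of rank at most $q$. Write $\bar a\sim_{q,l+1}\bar b$ if, in addition, the following holds for each $\varphi(\bar x,y)$ of rank at most $q$. If one of $\varphi(\bar a,y)$ and $\varphi(\bar b,y)$ has exactly one solution, then so does the other, and the solutions $a,b$ satisfy $\bar aa\sim_{q,l}\bar bb$.

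The graph $G$ is *tame* if for every $q$ there is a $c$ such that $\sim_{q,l}$ has at most $2^{l^c}$ classes of single vertices, for all $l\ge2$.

These are equivalence relations, and $\sim_{q,l+1}$ refines $\sim_{q,l}$. Finite graphs are tame. Interpretations preserve tameness, because translating formulas increases their rank by at most a constant. The task is to show that unfolding a deterministic graph $H$ preserves it too.

The idea is as follows. Starting from a node $x$ of the unfolding, Spoiler can reach only polynomially many ancestors of $x$ in $l$ rounds, taking all plays together. They play the role of the relevant ancestors. Every other node he reaches lies in a side branch at one of them, and moves in side branches can be replayed in $H$. So the class of $x$ is determined by polynomially many bits and polynomially many classes of $H$.

## 4. Definable Nodes in Unfoldings

Fix a deterministic graph $H$, an unfolding $T$ of $H$, and a number $q$. Set $r=q+5$.

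### 4.1 Profiles and Skeletons

For $x\in T$ and $a\in A$, the *branch* $T[x,a]$ is the substructure on $\{x\}\cup\{u:xa\preceq u\}$, with constant $x$. Let $\kappa(x)$ be the tuple of rank $r$ theories of the branches at $x$.

For $xa\preceq y$, the *segment* $T[x,y]$ is $T[x,a]$ without the proper descendants of $y$, with constants $x,y$. The *profile* $\lambda(x,y)$ consists of $\kappa(x)$, the letter $a$, the rank $r$ theory of $T[x,y]$, and $\kappa(y)$. The set $\Lambda$ of profiles is finite, and each condition $\lambda(x,y)=\alpha$ is MSO-definable. Profiles have two basic properties.

- **(P1)** For $x\prec y\prec z$, the profiles $\alpha=\lambda(x,y)$ and $\beta=\lambda(y,z)$ determine $\lambda(x,z)$, which we denote by $\alpha\beta$. This follows from (F3), since $T[x,z]$ is glued from $T[x,y]$, $T[y,z]$ and the other branches at $y$.
- **(P2)** The profile $\lambda(x,xw)$ depends only on $h(x)$ and $w$, since the subtree at $x$ is $\mathrm{Unf}(H,h(x))$.

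**Definition 4.1.** A *skeleton* is a tuple $S=(s_0,\dots,s_m)$ of at least two distinct nodes that contains the root $\varepsilon$ and is closed under $\wedge$. A *link* is a pair $s_i\prec s_j$ with no member strictly between them. The *shape* of $S$ is the set of triples $(i,j,\lambda(s_i,s_j))$ for its links. A letter $a$ is *free* at $s_i$ if no member has $s_ia$ as a prefix.

**Lemma 4.2.** *Skeletons of the same shape satisfy the same formulas of rank at most $r$.*

*Proof.* By closure under $\wedge$, different links from one member begin with different letters. Hence $T$ is glued along $S$ from the segments of the links and the branches $T[s,a]$ with $a$ free at $s$. The shape determines the gluing pattern and the theories of all pieces. Apply (F3). ∎

For $y\prec z\prec y'$, call $z$ a *cut* of $(y,y')$ if no other node strictly between $y$ and $y'$ has the same pair of profiles $(\lambda(y,z),\lambda(z,y'))$. We extend skeletons by two kinds of *instructions*.

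- $\mathrm{cut}(i,j,\alpha,\beta)$ applies if $(s_i,s_j)$ is a link and has a cut with profiles $(\alpha,\beta)$. It appends that cut.
- $\mathrm{grow}(i,\alpha)$ applies if the letter of $\alpha$ is free at $s_i$ and exactly one $y\succ s_i$ has $\lambda(s_i,y)=\alpha$. It appends that node.

In both cases the result is a skeleton. Its shape is determined by the old shape and the instruction.

**Lemma 4.3.** *If $y$ is the unique solution of a formula $\varphi(S,y)$ of rank at most $q$, then at most two instructions turn $S$ into a skeleton containing $y$.*

*Proof.* Let $z$ be the longest prefix of $y$ that is a prefix of a member of $S$. It is the unique solution of
$$\exists y\,\Big(\varphi(S,y)\ \land\ \forall u\,\big(u\preceq z\leftrightarrow(u\preceq y\land\textstyle\bigvee_i u\preceq s_i)\big)\Big).$$
The relation $\preceq$ is definable with rank 3, so this formula has rank at most $r$.

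Suppose $z\notin S$. Then $z$ lies strictly inside a link. If $z'$ lies inside that link and has the same pair of profiles, then $Sz$ and $Sz'$ have the same shape. By Lemma 4.2, $z'$ satisfies the formula, so $z'=z$. Thus a cut instruction adds $z$.

Now assume that $z$ is a member and $y\ne z$. By the choice of $z$, the letter of $\lambda(z,y)$ is free at $z$. Appending any $y'$ with $\lambda(z,y')=\lambda(z,y)$ gives the same shape as appending $y$. Hence $y'$ satisfies $\varphi$, and $y'=y$. Thus a grow instruction adds $y$. ∎

Write $S\approx_lS'$ if $S$ and $S'$ have the same shape and the same sequences of at most $l$ instructions apply to them.

**Corollary 4.4.** *If $x,x'\ne\varepsilon$ and $(\varepsilon,x)\approx_{2l}(\varepsilon,x')$, then $x\sim_{q,l}x'$.*

*Proof.* We show by induction on $l$ that $S\approx_{2l}S'$ implies $\bar a\sim_{q,l}\bar b$ whenever $\bar a$ and $\bar b$ occupy the same indices in $S$ and $S'$. Lemma 4.2 gives $\bar a\sim_{q,0}\bar b$.

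For the step, let $\varphi(\bar a,y)$ have a unique solution. This is a statement of rank at most $q+2$, so $\varphi(\bar b,y)$ has a unique solution too. Apply the instructions from Lemma 4.3 to both skeletons. The results are $\approx_{2l-2}$-equivalent, and by Lemma 4.2 they contain the two solutions at the same index. The induction hypothesis applies. The other direction is symmetric. ∎

### 4.2 Definable Ancestors

For $x\ne\varepsilon$, put $P_0(x)=\{\varepsilon,x\}$. Let $P_{l+1}(x)$ consist of $P_l(x)$ and all cuts of pairs $y\prec y'$ from $P_l(x)$. These sets could a priori grow exponentially, as relevant ancestors can. The next proposition rules this out.

**Proposition 4.5.** *There is a $d$ such that $|P_l(x)|\le(2l+1)^d+1$ for all $x\neq\varepsilon$ and $l\ge1$.*

*Proof.* The *word* of a pair $y\prec y'$ is the sequence of profiles of the single edges from $y$ to $y'$. By (P1), a finite automaton computes $\lambda(y,y')$ from this word. So there is a morphism $\nu$ from $\Lambda^+$ to a finite semigroup such that the image of the word determines the profile.

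Choose a second morphism $\mu$ to a finite semigroup such that $\mu(w)$ determines both $\nu(w)$ and
$$\{(\nu(u),\nu(v)):w=uv,\ u,v\text{ nonempty}\}.$$
It exists because these data divide $\Lambda^+$ into finitely many regular languages.

*Claim.* Suppose the word of $(y,y')$ has a factor $w_1w_2w_3w_4$ whose four parts have the same idempotent $\mu$-image. Then no cut of $(y,y')$ lies in the interval spanned by $w_2w_3$, endpoints included.

Indeed, the four parts also have the same idempotent $\nu$-image. At the three boundaries between them, the parts of the word to the left therefore have equal $\nu$-images, and so do the parts to the right. None of these boundaries is a cut. A position inside $w_2$ splits it as $uv$. By the choice of $\mu$, we can split $w_3=u'v'$ with $\nu(u')=\nu(u)$ and $\nu(v')=\nu(v)$. By idempotence, these two positions again have equal images to the left and equal images to the right. So neither is a cut. Positions inside $w_3$ are symmetric. This proves the claim.

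Take a factorisation tree of height at most $d$ for the word of $(\varepsilon,x)$, as in (F4). Consider a node with $N\ge2l+2$ children, and let $b_0\prec\dots\prec b_N$ be their boundaries. We show for $0\le i\le l$ that $P_i(x)$ has no element strictly between $b_i$ and $b_{N-i}$.

This is clear for $i=0$. Suppose it holds for some $i<l$, and let $z\in P_{i+1}(x)$ lie strictly between $b_{i+1}$ and $b_{N-i-1}$. Then $z$ is a cut of a pair $(y,y')$ with $y\preceq b_i$ and $b_{N-i}\preceq y'$. There are $N-2i\ge4$ children between $b_i$ and $b_{N-i}$. Among them are four consecutive ones whose middle two span an interval containing $z$. This contradicts the claim.

It follows by induction on $j$ that $P_l(x)$ divides the factor at a node of height $j$ into at most $(2l+1)^j$ intervals. This is immediate for leaves and for nodes with at most $2l+1$ children. Any other node consists of its first $l$ children, an undivided middle part, and its last $l$ children. Applying the bound to the root finishes the proof. ∎

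## 5. Counting in the Pushdown Hierarchy

### 5.1 Unfolding Preserves Tameness

We keep the notation of Section 4. For each profile $\alpha$ there are MSO formulas $U_\alpha$ and $R_\alpha$ such that, for all $x\in T$ and $u\in H$:

- $H\models U_\alpha(h(x))$ if and only if exactly one $y\succ x$ has $\lambda(x,y)=\alpha$;
- $H\models R_\alpha(h(x),u)$ if and only if some $y\succ x$ has $\lambda(x,y)=\alpha$ and $h(y)=u$.

The first comes directly from (F2). For the second, (F2) defines the profile $\lambda(x,xa)$ from $h(x)$. A finite automaton computes the profile of a path from these, and MSO can express the existence of a path accepted by a finite automaton.

Call a pair $y\prec y'$ *rigid* if $y'$ is the only $t\succ y$ with $\lambda(y,t)=\lambda(y,y')$ and $h(t)=h(y')$.

**Lemma 5.1.** *Let $(y,y')$ be rigid.*

1. *If $y\prec z\prec y'$, then $(y,z)$ and $(z,y')$ are rigid.*
2. *Let $\alpha\beta=\lambda(y,y')$. Then $h$ maps the nodes strictly between $y$ and $y'$ with profiles $(\alpha,\beta)$ bijectively onto the solutions $u$ of*
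$$R_\alpha(h(y),u)\land R_\beta(u,h(y')).\tag{1}$$

*Proof.* For part 1, write $y'=zw$. Suppose $t\succ y$ has $\lambda(y,t)=\lambda(y,z)$ and $h(t)=h(z)$. Then $tw$ is a node with $h(tw)=h(y')$, and (P1) and (P2) give $\lambda(y,tw)=\lambda(y,y')$. Hence $tw=zw$ and $t=z$. Next suppose $t\succ z$ has $\lambda(z,t)=\lambda(z,y')$ and $h(t)=h(y')$. Then $\lambda(y,t)=\lambda(y,y')$ by (P1), so $t=y'$.

For part 2, each such node gives a solution, and the map is injective by part 1. Given a solution $u$, choose $z\succ y$ with $\lambda(y,z)=\alpha$ and $h(z)=u$. Then choose $t\succ z$ with $\lambda(z,t)=\beta$ and $h(t)=h(y')$. Rigidity gives $t=y'$, so $z$ is a preimage of $u$. ∎

**Proposition 5.2.** *If $H$ is deterministic and tame, then every unfolding $T$ of $H$ is tame.*

*Proof.* Fix $q$, and let $q'$ bound the ranks of all $U_\alpha$ and $R_\alpha$. For $x\ne\varepsilon$, list $P_l(x)$ as $p_0\prec\dots\prec p_k$. The *$l$-record* of $x$ consists of

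- the number $k$ and all profiles $\lambda(p_i,p_j)$;
- the triples $(i,j,m)$ such that $p_j$ is a cut of $(p_i,p_m)$;
- the $\sim_{q',l}$-class of each $h(p_i)$ in $H$.

By Proposition 4.5 and tameness of $H$, a record can be written with $l^{O(1)}$ bits. We show that $(\varepsilon,x)\approx_l(\varepsilon,x')$ whenever $x$ and $x'$ have the same $l$-record. By Corollary 4.4, the $2l$-record then determines the $\sim_{q,l}$-class, which proves the proposition.

Consider a skeleton $S$ obtained from $(\varepsilon,x)$ by instructions. Call its members $p\preceq x$ the *trunk*. For a trunk member $p$, let $S_p$ list the members $s$ with $s\wedge x=p$, in order of creation. The indices of the trunk and of each $S_p$ are determined by the shape. A link that does not lie on the trunk has both ends in one $S_p$. Every such link is rigid: grow instructions create rigid links, and cuts preserve rigidity by Lemma 5.1.

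Take a sequence of at most $l$ instructions that applies to $(\varepsilon,x)$. List $P_l(x')$ as $p'_0\prec\dots\prec p'_k$. We show by induction on $t$ that the first $t$ instructions apply to $(\varepsilon,x')$, and that the resulting skeletons $S,S'$ satisfy the following.

- **(a)** They have the same shape.
- **(b)** The trunk of $S$ lies in $P_t(x)$. If a trunk member is $p_i$, the member of $S'$ with the same index is $p'_i$.
- **(c)** For each such member, $h(S_{p_i})\sim_{q',l-t}h(S'_{p'_i})$.

For $t=0$ this follows from equality of the records. In the step, (a) is automatic once the instruction applies to $S'$, and (c) persists for the tuples that do not change. There are three cases.

*A cut of a trunk link $(p_i,p_m)$.* The new node lies in $P_{t+1}(x)$, so it is some $p_j$. By the records, $p'_j$ is a cut of $(p'_i,p'_m)$ with the same profiles. So the instruction applies to $S'$ and adds $p'_j$. The new tuples are $(p_j)$ and $(p'_j)$, and the records give (c).

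*A cut of another link $(y,y')$, with ends in $S_{p_i}$.* By Lemma 5.1, the image under $h$ of the new node is the unique solution of (1). By (c), the corresponding formula for $S'$ has a unique solution, and the tuples extended by these solutions are $\sim_{q',l-t-1}$-equivalent. The corresponding link of $S'$ is rigid and has the same profile. By Lemma 5.1 again, the instruction applies to $S'$ and adds a node whose image is that solution.

*A grow instruction at $y\in S_{p_i}$, with profile $\alpha$.* The new node joins $S_{p_i}$. Its image is the unique solution $u$ of $U_\alpha(h(y))\land R_\alpha(h(y),u)$. By (c), the corresponding formula for $S'$ has a unique solution, and by (a) the letter of $\alpha$ is free there. So the instruction applies, and (c) is preserved as in the previous case.

Exchanging $x$ and $x'$ completes the proof. ∎

*Proof of Theorem 3.4(1).* By induction on the level, every graph of the hierarchy is tame. Let $G$ be deterministic and let $v\sim_{0,2l}v'$. The end vertices of any two paths of length at most $l$ can be named in $2l$ rounds by atomic formulas. So the same words of length at most $l$ label paths from $v$ and from $v'$, and corresponding pairs of end vertices satisfy the same atomic formulas. Hence the two $l$-balls are isomorphic. ∎

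**Remark 5.3.** No single exponent $c$ works for all graphs, even in $\mathcal G_1$. Take the words over $\{0,1,\#_1,\dots,\#_d\}$ as vertices, coloured by their last letter. Let the $i$-edge delete the last $\#_i$ and everything after it. An array of dimension 0 is a bit, and an array of dimension $i$ consists of $m$ arrays of dimension $i-1$ separated by $\#_i$. From an array of dimension $d$, the paths labelled $d^{j_d}\cdots1^{j_1}$ with $0\le j_i<m$ read all its bits. So there are at least $2^{m^d}$ views of depth $dm$.

### 5.2 Safe and Unsafe Recursion Schemes

The following corollary implies the theorem of Parys [2020].

**Corollary 5.4.** *A tree generated by a safe scheme of any order has at most $2^{l^{O(1)}}$ $l$-views. There is a scheme of order 2 whose tree contains every finite binary tree as a subtree, and so has at least $2^{2^{l-1}}$ $l$-views for all $l\geq1$.*

*Proof.* The first statement follows from (F1) and Theorem 3.4(1). For the second, enumerate trees in the usual continuation-passing style. Take binary terminals $a,b$, a constant $e$, and variables $k:o\to o$ and $x,y:o$. The rules are
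$$S\to F\,I,\qquad I\,x\to x,\qquad F\,k\to b\,(k\,e)\,(F\,(L\,k)),$$
$$L\,k\,x\to F\,(R\,k\,x),\qquad R\,k\,x\,y\to k\,(a\,x\,y).$$
We claim that the value of $k\,t$ is a subtree of the value of $F\,k$, for every closed $k$ and every finite tree $t$ over $a,e$. This is clear for $t=e$. Let $t=a\,t_1\,t_2$. The value of $F\,k$ contains that of $F(L\,k)$. By induction it contains that of $L\,k\,t_1$, which is the value of $F(R\,k\,t_1)$. By induction again it contains that of $R\,k\,t_1\,t_2$, which is the value of $k\,t$.

Taking $k=I$ shows that every $t$ occurs. The numbers $N_l$ of such trees of height at most $l$ satisfy $N_1=2$ and $N_{l+1}=N_l^2+1$. ∎

### 5.3 Nondeterministic Graphs

To prove Theorem 3.4(2), we select a deterministic subgraph. The selection property that we need is known [Fratani 2005; Carayol 2006]; see Broadbent et al. [2021] for unrestricted schemes. We include the short proof.

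**Lemma 5.5.** *If $G\in\mathcal G_n$ satisfies an MSO sentence $\exists\bar X\,\varphi(\bar X)$, then there is a witness $\bar X$ with $(G,\bar X)\in\mathcal G_n$.*

*Proof.* This is trivial for $n=0$. Let $G$ be interpreted in $T=\mathrm{Unf}(H,v)$, where $H\in\mathcal G_{n-1}$ is deterministic and $v$ has its own colour. Translate $\varphi$ to $T$, and then to a nondeterministic parity tree automaton (see Thomas [1997]).

Consider the parity game on pairs consisting of a vertex of $H$ and a state. Eve chooses the truth values of $\bar X$ and a transition, and Adam chooses an outgoing edge. Eve wins from $v$ and the initial state, so she has a positional winning strategy. Such a strategy is a finite colouring of $H$, and MSO can express that it is winning. By induction there is one, $\sigma$, with $(H,\sigma)\in\mathcal G_{n-1}$. The run and the sets $\bar X$ that $\sigma$ produces are definable in $\mathrm{Unf}((H,\sigma),v)$. ∎

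**Lemma 5.6.** *Every $G\in\mathcal G_n$ has a deterministic subgraph $G'\in\mathcal G_n$ with the same vertices and colours, in which each vertex has the same outgoing labels as in $G$.*

*Proof.* Assume $n\ge1$, and let $G$ be interpreted in $T$ by formulas of rank at most $q$. We use the profiles of Section 4.

A *guide* assigns a letter to each triple $(u,\beta,\alpha)\in T\times\Lambda^2$, so it is a finite colouring of $T$. Given $z$ and $\alpha$, it determines a walk from $z$. The walk first follows the letter of $\alpha$. At a later node $u$ it stops if $\lambda(z,u)=\alpha$, and otherwise follows the letter assigned to $(u,\lambda(z,u),\alpha)$. The guide is *good* if this walk stops whenever some $y\succ z$ has $\lambda(z,y)=\alpha$.

A good guide exists. Assign to $(u,\beta,\alpha)$ the first letter of a shortest nonempty $w$ with $\beta\,\lambda(u,uw)=\alpha$, if there is one. By (P1), this shortest length decreases along the walk. Goodness is MSO-expressible, so by Lemma 5.5 the expansion of $T$ by some good guide lies in $\mathcal G_n$. There the end $d_\alpha(z)$ of the walk is a definable partial function. Put $d_*(z)=z$.

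Suppose $x$ has an $a$-successor $y$ in $G$, and let $z=x\wedge y$. If $y=z$, then $y=d_*(z)$. Otherwise let $y'=d_{\lambda(z,y)}(z)$. The skeletons formed by $\varepsilon,z,x,y$ and by $\varepsilon,z,x,y'$, with repetitions removed, have the same shape. By Lemma 4.2, $y'$ is also an $a$-successor of $x$.

Thus some $d_\alpha(z)$ with $z\preceq x$ and $\alpha\in\Lambda\cup\{*\}$ is an $a$-successor of $x$. Choose the longest such $z$, and then the first $\alpha$ in a fixed order. This choice is MSO-definable and gives $G'$. ∎

*Proof of Theorem 3.4(2).* Let $Z$ be bisimilarity between $D$ and $G$, and let $(u,v)\in Z$. Since $D$ is deterministic, every $a$-successor of $v$ is related to the unique $a$-successor of $u$. Hence $Z$ is also a bisimulation between $D$ and the graph $G'$ of Lemma 5.6. Bisimilar vertices of deterministic graphs have equal views, so part (1) for $G'$ gives the bound. ∎

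## 6. Classification of Reversed Nested Pushdown Trees

We call the prefixes of a run its *positions*. A *frame* is a maximal chain of positions in which consecutive members differ by a neutral transition or a block. Every frame except the first is opened by a call. If that call is matched, the frame belongs to the resulting block. All other frames are *open*.

### 6.1 Bounded Strahler Numbers

In this subsection $\mathcal N$ is an $n$-PS whose blocks have Strahler number at most $k$.

**Lemma 6.1.** *$|\mathrm{RA}_l(\rho)|=O(l^{2k+2})$, uniformly in $\rho$.*

*Proof.* Each step in the definition of $\mathrm{RA}_l$ does one of three things. It moves to the preceding position of the current frame, or from the end of a block to the last position of that block's frame, or to the position from which the current frame was called. So a sequence of steps from $\rho$ first meets a frame at its last position, and later visits go through its positions one at a time.

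Within $l$ steps, therefore, at most $l+1$ positions of each frame are reached and at most $l$ of its blocks are entered. At most $l+1$ open frames are reached.

Let $f_j$ be the largest number of frames reached inside a block of Strahler number at most $j$, with $f_0=0$. The sub-blocks of Strahler number $j$ in such a block form a chain, and at most $l$ of them are entered. Thus $f_j\le l(1+lf_{j-1})$. Altogether $|\mathrm{RA}_l(\rho)|\le(l+1)^2(1+lf_k)$. ∎

The next construction handles a child of maximal Strahler number last. This is the classical way to derive a tree with few pending nonterminals; see Esparza et al. [2014].

**Proposition 6.2.** *$\mathrm{Rev}(\mathcal N)$ is bisimilar to a graph in $\mathcal G_{n+2}$, and to one in $\mathcal G_2$ if $n=1$.*

*Proof.* Let $W(\rho)$ be the subgraph of $\mathrm{Rev}(\mathcal N)$ induced on the prefixes of $\rho$. It is closed under outgoing edges. So any disjoint union of copies of these graphs, in which every $\rho$ occurs, is bisimilar to $\mathrm{Rev}(\mathcal N)$. We find such a union in the hierarchy.

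A *program* is a word of commands over finitely many registers. A command either creates a vertex and stores it in a register, or adds a labelled edge between the vertices in two registers. The resulting graph is interpretable in the program: its vertices are the creating commands, and a register holds the vertex most recently stored there.

We describe a nondeterministic machine that outputs programs for the graphs $W(\rho)$. It keeps a stack of entries of $\mathcal N$. To apply a call *in place* means to check that it is enabled and to replace the top entry by the entry that the call would append. For $n\ge2$ this leaves the entry unchanged.

The procedure $\mathrm{Block}_j$ receives a source state, a target state and two vertices. It guesses a block between these states, starting from the current top entry, and builds its graph between the two vertices. $\mathrm{Block}_0$ fails. For $j\ge1$, the procedure copies the top entry and continues as follows.

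1. Guess a call from the source state and apply it in place.
2. Guess the frame from left to right, creating a vertex for each position. Each step is one of the following:
   - a neutral transition, applied to the top entry;
   - a child, built by $\mathrm{Block}_{j-1}$;
   - at most once, a *postponed* child. Here the machine guesses the child's target state, remembers its two states and two end vertices, copies the top entry, and continues from the target state.
3. Guess an enabled return into the target state of the block, and discard the top entry.
4. If a child was postponed, its starting entry is now on top. Go to step 1 with its states and end vertices. Otherwise finish.

The transition edges and the jump edge of the current block are output along the way. The main routine starts from the initial configuration with one vertex. It guesses a finite sequence of neutral transitions, unmatched calls applied in place, and invocations of $\mathrm{Block}_k$, and builds the graph in the same manner.

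A block inspects only the entry that is on top when it starts, and leaves the stack unchanged. Hence every finished computation builds $W(\rho)$ for some run $\rho$. Conversely, in a block of Strahler number at most $j$, at most one child has Strahler number $j$ and all others have smaller numbers. Postponing that child shows that every run arises.

Each level of recursion needs at most six vertices at a time: the ends of the current block, the ends of the postponed child, and the two latest positions. So $6k+2$ registers suffice. The recursion depth is bounded, so the control is finite. For $n\ge2$ the machine is therefore an $n$-PS, and we may let each transition output at most one command. For $n=1$ its stack holds at most $2k+1$ letters, so it is a finite automaton.

By (F1), its tree of computations lies in $\mathcal G_{n+1}$, and in $\mathcal G_1$ if $n=1$. Colour each node by its last transition, add an edge labelled $\uparrow$ to its parent, and unfold the resulting deterministic graph. For each finished computation $x$, the nodes $x{\uparrow}^i$ with $0\le i<|x|$ form a private copy of $x$ in reverse order. These copies are MSO-definable. Interpreting the output graph in each of them gives the required union. ∎

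### 6.2 Unbounded Strahler Numbers

*Proof of Theorem 3.6.* Part (1) is Lemma 6.1 together with Proposition 6.2. Marks do not affect Strahler numbers, so part (1) applied to $\mathcal N^{\mathrm m}$ gives one direction of (2).

Suppose that $\mathcal N$ is not Strahler-bounded but $\mathrm{Rev}(\mathcal N^{\mathrm m})$ is bisimilar to a graph $G$ in the hierarchy. We apply one interpretation to both graphs. A vertex gets colour $i\in\{\bullet,0,1\}$ if it has an outgoing edge labelled by a transition that sets the mark $i$. There are two new edge relations.

- A *right* edge follows a nonempty path of transition edges up to the first coloured vertex after its start.
- A *left* edge follows a right edge, then a jump edge, and then a possibly empty path of transition edges whose last vertex is its only coloured one.

A bisimulation transfers paths together with these colours, so the two new graphs are bisimilar. The one obtained from $\mathrm{Rev}(\mathcal N^{\mathrm m})$ is deterministic, and the other lies in the hierarchy.

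For $j\ge1$, a block of Strahler number greater than $j$ has two disjoint proper sub-blocks of Strahler number at least $j$. To find them, take suitable children of a minimal sub-block of Strahler number greater than $j$. So for every $l$, some run contains blocks $B_w$, for $w\in\{L,R\}^{\le l}$, such that $B_{wL}$ and $B_{wR}$ are disjoint proper sub-blocks of $B_w$, in this order.

Mark the end of $B_w$ by $\bullet$ if $|w|<l$, and by an arbitrary bit if $|w|=l$. Mark all other positions by $\circ$. For $|w|<l$, the left and right edges lead from the end of $B_w$ to the ends of $B_{wL}$ and $B_{wR}$. The $l$-view at the end of $B_\varepsilon$ thus shows all $2^l$ bits. This gives $2^{2^l}$ views, contradicting Theorem 3.4(2). ∎

At level 1 no marks are needed, because blocks can be exchanged. The *type* of a block consists of its source state, the topmost letter at its start, and its target state. Replacing a block in a run of a 1-PS by a block of the same type gives a run. A type $X$ is *expansive* if some block of type $X$ has two disjoint proper sub-blocks of type $X$. The next lemma is the standard argument for non-expansive grammars [Ginsburg and Spanier 1968].

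**Lemma 6.3.** *A 1-PS without an expansive type is Strahler-bounded.*

*Proof.* Write $Y\le X$ if $Y=X$ or some block of type $X$ has a sub-block of type $Y$. Replacement shows that this is a preorder. Let $g(X)$ be the number of types $Y\le X$.

A block of type $X$ has at most one child with a type $Y\ge X$, since otherwise replacement would make $X$ expansive. That child has $g(Y)=g(X)$, and all other children have smaller values of $g$. By induction on length, a block of type $X$ has Strahler number at most $g(X)$. ∎

**Lemma 6.4.** *A 1-PS with an expansive type has $2^{2^{\Omega(l)}}$ $l$-pasts.*

*Proof.* Let $B$, $B'$ and $uBvB'w$ be blocks of the same type, and let $c$ be the length of the last one. Define
$$\mathcal B_0=\{B,\ uBvB'w\},\qquad \mathcal B_{i+1}=\{uCvC'w: C,C'\in\mathcal B_i\}.$$
No block is a proper prefix of another, so $|\mathcal B_i|=2^{2^i}$. Fix a run $\rho B$. Then $\rho C$ is a run for every $C\in\mathcal B_i$.

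From the end of $uCvC'w$, at most $|uvw|+2\le c$ reversed edges lead to any position of $u$, $v$ or $w$, including the ends of $C$ and $C'$. By induction, every position of a member of $\mathcal B_i$ is reachable from its end in at most $c(i+1)$ steps.

Let $C\ne C'$ be in $\mathcal B_i$, and let $s$ be their longest common suffix. No block is a proper suffix of another, so $s$ is preceded by different transitions in $C$ and $C'$. Take a path of length at most $c(i+1)$ from $\rho C$ to the position where $s$ begins. It stays within $s$, so the same labels lead from $\rho C'$ to the corresponding position. The transition edges leaving these two positions have different labels. Hence $\rho C$ and $\rho C'$ have different $(c(i+1)+1)$-pasts. ∎

*Proof of Theorem 3.5.* Part (1) follows from Lemma 6.1, Proposition 6.2 and the observation after Definition 3.1.

If $\mathcal N$ is not Strahler-bounded, Lemmas 6.3 and 6.4 give $2^{2^{\Omega(l)}}$ pasts. By the same observation, $\max_\rho|\mathrm{RA}_l(\rho)|=2^{\Omega(l)}$. Both upper bounds follow from $|\mathrm{RA}_l(\rho)|\le4^l$. Theorem 3.4(2) excludes a bisimilar graph in the hierarchy.

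By part (1) and the two lemmas, case (2) holds exactly when there is an expansive type. A pushdown automaton of polynomial size can simulate $\mathcal N$ while guessing a type, a block of that type, and two disjoint proper sub-blocks of that type. It flags the three calls on its stack and checks the states at the matching returns. Its emptiness is decidable in polynomial time. ∎

## 7. Conclusion

In the unfolding of a deterministic graph, $l$ definable steps of bounded rank lead from a node to only polynomially many of its ancestors. Jump edges can lead to exponentially many. This difference puts simple nested pushdown trees, read backwards, beyond every level of the pushdown hierarchy, and the same count separates safe from unsafe recursion schemes.

Three questions remain open. First, we have not classified unmarked systems of level at least 2 with unbounded Strahler numbers, where the exchange argument is unavailable. Second, our negative results also hold for bisimulations that follow edges in both directions, but Proposition 6.2 concerns only the backward direction. We do not know which Strahler-bounded systems admit a two-way bisimulation with a graph of the hierarchy. Third, we do not know whether the best exponent in Theorem 3.4 can be computed from a given higher-order pushdown system.

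## References

- Alur, R., Chaudhuri, S., and Madhusudan, P. 2006. Languages of nested trees. *CAV 2006*.
- Blumensath, A. 2008. On the structure of graphs in the Caucal hierarchy. *Theoret. Comput. Sci.* 400.
- Bojańczyk, M. 2023. On the growth rates of polyregular functions. *LICS 2023*.
- Broadbent, C. H., Carayol, A., Ong, C.-H. L., and Serre, O. 2021. Higher-order recursion schemes and collapsible pushdown automata: logical properties. *ACM Trans. Comput. Log.* 22. arXiv:2010.06366.
- Carayol, A. 2006. *Automates infinis, logiques et langages*. PhD thesis, Université de Rennes 1.
- Carayol, A. and Charamond, L. 2024. The structure of trees in the pushdown hierarchy. *ICALP 2024*, LIPIcs 297, article 131.
- Carayol, A. and Wöhrle, S. 2003. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. *FSTTCS 2003*.
- Caucal, D. 2002. On infinite terms having a decidable monadic theory. *MFCS 2002*.
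- Cole, S. N. 1969. Real-time computation by n-dimensional iterative arrays of finite-state machines. *IEEE Trans. Comput.* C-18.
- Cole, S. N. 1971. Deterministic pushdown store machines and real-time computation. *J. ACM* 18(2), 306–328.
- Courcelle, B. and Walukiewicz, I. 1998. Monadic second-order logic, graph coverings and unfoldings of transition systems. *Ann. Pure Appl. Logic* 92.
- Esparza, J., Luttenberger, M., and Schlund, M. 2014. A brief history of Strahler numbers. *LATA 2014*.
- Fratani, S. 2005. *Automates à piles de piles … de piles*. PhD thesis, Université Bordeaux 1.
- Ginsburg, S. and Spanier, E. H. 1968. Derivation-bounded languages. *J. Comput. System Sci.* 2.
- Hague, M., Murawski, A. S., Ong, C.-H. L., and Serre, O. 2008. Collapsible pushdown automata and recursion schemes. *LICS 2008*.
- Kartzow, A. 2012. First-order logic on higher-order nested pushdown trees. arXiv:1202.1980.
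- Kartzow, A. and Parys, P. 2012. Strictness of the collapsible pushdown hierarchy. arXiv:1201.3250.
- Knapik, T., Niwiński, D., and Urzyczyn, P. 2002. Higher-order pushdown trees are easy. *FoSSaCS 2002*.
- Makowsky, J. A. 2004. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic* 126.
- Parys, P. 2020. On the expressive power of higher-order pushdown systems. *Log. Methods Comput. Sci.* 16(3). arXiv:2008.00650.
- Simon, I. 1990. Factorization forests of finite height. *Theoret. Comput. Sci.* 72.
- Thomas, W. 1997. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3.
- Uezato, Y. 2026. Unsafe higher-order recursion schemes can generate non-context-sensitive word languages. arXiv:2612.15314.
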